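\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{A short proof of a stronger bound for the price of anarchy for related machine scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for related machine scheduling}
\institute{}
\maketitle

\begin{abstract}
We consider scheduling games on $m$ related machines that process their jobs in a common Shortest Processing Time (SPT) order. Every job selects a machine so as to finish as early as possible, and the social cost is the sum of completion times. Berger, Rouhani and Schr\"oder proved by dual fitting that the pure price of anarchy is at most $2-\frac{1}{2(2m-1)}$. We give an elementary proof, a few lines long, of the stronger bound $2-\frac1m$. It needs no linear program and no case distinction, and it also implies their bounds for two machines and for divisible speeds. A separate, somewhat longer argument gives the bound $7/4$ for any number of machines.
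\end{abstract}

\section{Introduction}

When scarce resources are allocated by their users rather than by a planner, the outcome can be inefficient. The \textit{price of anarchy} of Koutsoupias and Papadimitriou \cite{KP} measures this loss by comparing the worst equilibrium with the best allocation. Machine scheduling is one of its standard applications. The jobs are the players, each machine announces an order of processing, and the outcome is judged by the makespan \cite{CKN,ILMS} or by the (weighted) sum of completion times \cite{Cole,CQ,RS}.

Our subject is the game in which $n$ jobs choose among $m$ machines of different speeds, all machines follow the same \textit{Shortest Processing Time} (SPT) order, and the social cost is the sum of completion times. In three-field notation this is $Q||\sum C_j$. Hoeksma and Uetz \cite{HU} showed that its price of anarchy is at most $2$, and they gave a lower bound that tends to $e/(e-1)$ as $m$ grows. Zhang et al.\ \cite{ZZDB} lowered the upper bound to $2-\frac{2}{(n+m)(n+1)}$, Lee et al.\ \cite{LLP} obtained $(1+\sqrt5)/2$ for two machines, and Brokkelkamp \cite{Brok} recovered the bound of $2$ by linear programming duality. The work closest to ours is that of Berger, Rouhani and Schr\"oder \cite{BRS}. Their main theorem bounds the pure price of anarchy by $2-\frac{1}{2(2m-1)}$. Its proof identifies critical jobs in an optimal schedule, builds chains of jobs from them, defines a dual solution along the chains, and verifies feasibility for each type of job. Two further dual solutions give $3/2$ for two machines and $2-\frac1{2m}$ when every speed is an integer multiple of every smaller speed. We know of no simpler proof of these results and of no better bounds; see also the recent account in \cite{Zhang}.

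We prove the bound $2-\frac1m$ (Theorem~\ref{thm:main}), which implies all three results of \cite{BRS}. The first step is due to Hoeksma and Uetz: let every job deviate to its machine in an optimal schedule, and collect the coefficient of each processing time. The idea of gaining from the order of the processing times comes from \cite{BRS}, where it takes the form of dual variables. We use summation by parts instead. Our observation is that, over any number of longest jobs, the sum of the coefficients has a slack of one positional value, and that this single value is at least a $1/m$ fraction of the excess that has to be controlled. Critical jobs, chains and the rounding of speed ratios are then unnecessary.

As a supplement, we show that random deviations give the bound $7/4$ for every $m$ (Theorem~\ref{thm:const}). Whether the constant $2$ can be improved for $Q||\sum C_j$ is listed as open by Kashaev \cite{Kash}. Random deviations are a familiar device in smoothness arguments \cite{RS,ST}. Zhang \cite{Zhang} uses both summation by parts and rank-dependent combinations of equilibrium inequalities, in a different game where some machines process the longest job first. Table~\ref{tab} compares the bounds.

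\begin{table}
\caption{Upper bounds on the pure price of anarchy of $Q||\sum C_j$ under SPT.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Setting} & \textbf{Earlier bound} & \textbf{This paper}\\ \hline
Two machines & $3/2$ \cite{BRS} & $3/2$\\ \hline
$m$ machines, divisible speeds & $2-\frac1{2m}$ \cite{BRS} & $2-\frac1m$\\ \hline
$m$ machines & $2-\frac1{2(2m-1)}$ \cite{BRS} & $2-\frac1m$\\ \hline
Any number of machines & $2$ \cite{HU} & $7/4$\\ \hline
\end{tabular}
\end{table}

Section 2 defines the game and derives the few facts about optimal schedules that we need. Section 3 proves the bound $2-\frac1m$, gives an example that marks the limit of that argument, and then proves the bound $7/4$. Section 4 closes with open questions. No result from the literature is assumed in the proofs.

\section{Preliminaries}

Let $J=\{1,\ldots,n\}$ be the set of jobs and $M=\{1,\ldots,m\}$ the set of machines. Job $j$ has processing time $p_j>0$, machine $i$ has speed $s_i>0$, and running $j$ on $i$ takes time $p_j/s_i$. The jobs are numbered in the common SPT order, ties included. Thus $p_1\le\cdots\le p_n$, and every machine runs its jobs by increasing index. A strategy profile $\tau\in M^n$ specifies a machine $\tau_j$ for each job $j$. The completion times and the social cost are
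\[
C_j(\tau)=\sum_{\substack{k\le j\\ \tau_k=\tau_j}}\frac{p_k}{s_{\tau_j}},
\qquad
SC(\tau)=\sum_{j\in J}C_j(\tau).
\]

\subsection{Optimal Schedules}

We recall the construction of Horowitz and Sahni \cite{HS}. A job $j$ in the $q$-th position from the end of machine $i$ adds $p_j/s_i$ to exactly $q$ completion times. Call $q/s_i$ the \textit{value} of this position. The social cost is then the sum, over all jobs, of processing time times positional value.

Sort all positions by non-decreasing value, breaking ties arbitrarily, and give the first $n$ of them to the jobs $n,n-1,\ldots,1$, in this order. Each machine is filled from the end, without gaps and by decreasing job index, so the result is the SPT schedule of a profile $\tau^*$. This profile is optimal: every profile uses $n$ distinct positions, and $\tau^*$ uses the $n$ smallest values and pairs them with the processing times in opposite order.

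Let $w_j$ be the positional value of job $j$ in $\tau^*$, and put $w_{n+1}=0$. Then $w_1\ge\cdots\ge w_{n+1}$ and $SC(\tau^*)=\sum_{j\in J} p_jw_j$. For $1\le t\le n+1$, define
\[
W_t=\sum_{k=t}^n w_k,\qquad n_i(t)=|\{j\ge t : \tau^*_j=i\}|.
\]
The number $n_i(t)/s_i$ is either zero or the positional value of a job $j\ge t$. Hence
\begin{equation}\label{eq:level}
\frac{n_i(t)}{s_i}\le w_t\qquad\text{for all } i\in M.
\end{equation}
To compare a cost with the optimum, we use summation by parts.

\begin{lemma}\label{lem:abel}
Let $\beta,a_1,\ldots,a_n\in\mathbb R$ satisfy $\sum_{k=t}^n a_k\le\beta\, W_t$ for all $t\in J$. Then $\sum_{k\in J}p_ka_k\le\beta\, SC(\tau^*)$.
\end{lemma}

\begin{proof}
Put $p_0=0$. All differences $p_t-p_{t-1}$ are non-negative, so
\[
\sum_{k\in J}p_ka_k=\sum_{t\in J}(p_t-p_{t-1})\sum_{k=t}^na_k
\le\beta\sum_{t\in J}(p_t-p_{t-1})W_t=\beta\sum_{k\in J}p_kw_k,
\]
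and the last sum is $SC(\tau^*)$.\qed
\end{proof}

\subsection{Nash Equilibria and the Price of Anarchy}

Write $(\tau_{-j},i)$ for the profile that arises from $\tau$ when job $j$ moves to machine $i$. The profile $\tau$ is a \textit{(pure) Nash equilibrium} if
\begin{equation}\label{eq:nash}
C_j(\tau)\le C_j(\tau_{-j},i)=\frac{p_j}{s_i}+\sum_{\substack{k<j\\ \tau_k=i}}\frac{p_k}{s_i}
\qquad\text{for all } j\in J,\ i\in M.
\end{equation}
The \textit{(pure) price of anarchy} is the largest ratio $SC(\tau)/SC(\tau^*)$ attained by a Nash equilibrium $\tau$.

\section{Upper bounds for the price of anarchy of $Q||\sum C_j$}

We begin with the main result.

\begin{theorem}\label{thm:main}
On $m$ machines, the pure price of anarchy of $Q||\sum C_j$ under SPT is at most $2-\frac1m$.
\end{theorem}

\begin{proof}
Let $\tau$ be a Nash equilibrium, and sum (\ref{eq:nash}) over all jobs $j$ with $i=\tau^*_j$. The processing time $p_k$ occurs once for $j=k$, and once for every $j>k$ with $\tau^*_j=\tau_k$. With (\ref{eq:level}), this gives
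\begin{equation}\label{eq:dev}
SC(\tau)\le\sum_{k\in J}p_k\left(\frac1{s_{\tau^*_k}}+\frac{n_{\tau_k}(k+1)}{s_{\tau_k}}\right)
\le\sum_{k\in J}p_k\left(\frac1{s_{\tau^*_k}}+w_{k+1}\right).
\end{equation}
Fix $t\in J$ and let
\[
L=\sum_{k=t}^n\frac1{s_{\tau^*_k}}=\sum_{i\in M}\frac{n_i(t)}{s_i}.
\]
The first expression shows that $L\le W_t$, because $1/s_{\tau^*_k}\le w_k$. The second shows that $L\le m\,w_t$, by (\ref{eq:level}). Therefore
\[
\sum_{k=t}^n\left(\frac1{s_{\tau^*_k}}+w_{k+1}\right)=W_t+L-w_t
\le W_t+\left(1-\frac1m\right)L\le\left(2-\frac1m\right)W_t.
\]
By Lemma~\ref{lem:abel}, the right-hand side of (\ref{eq:dev}) is at most $(2-\frac1m)\,SC(\tau^*)$.\qed
\end{proof}

For every $m\ge1$ we have $2-\frac1m<2-\frac1{2m}\le2-\frac1{2(2m-1)}$, and for $m=2$ our bound equals $3/2$. This completes the proof of the main theorem of \cite{BRS} and of both of its refinements.

The rest of the section goes beyond these results. We first observe that the estimates after the first inequality of (\ref{eq:dev}) can all be tight.

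\begin{example}
Take $m$ jobs of processing time $1$ and $m$ machines of speed $1$, with $\tau^*_j=j$. Let $\tau_j=j+1$ for $j<m$, and $\tau_m=1$. Every job is alone on its machine, so $\tau$ is a Nash equilibrium. A job $j\ge2$ that moves to machine $\tau^*_j$ waits there for job $j-1$. Hence $\sum_jC_j(\tau_{-j},\tau^*_j)=2m-1=(2-\frac1m)\,SC(\tau^*)$, although $\tau$ is itself optimal.
\end{example}

To obtain a constant below $2$, we therefore change the deviations and let each job spread over several machines. The analysis needs one numerical inequality. For $x\ge0$, define
\[
\pi(x)=\max\left\{\frac35,\,x\right\},\qquad \Pi(x)=\int_0^x\pi(u)\,du.
\]

\begin{lemma}\label{lem:num}
For every real $x\ge0$ and every integer $q\ge0$,
\[
x+\Pi(x)\le\frac74\cdot\frac{q(q+1)}2+\frac83\,\pi(x)\,(x-q).
\]
\end{lemma}

\begin{proof}
Let $D$ be the right-hand side minus the left-hand side.

\textit{(1) $x\le3/5$.} Here $\Pi(x)=\frac35x$, so $D=q\left(\frac78(q+1)-\frac85\right)$. This is zero for $q=0$ and positive for $q\ge1$.

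\textit{(2) $x>3/5$.} Here $\Pi(x)=\frac{x^2}2+\frac9{50}$, so
\[
D=\frac{13}6x^2-\frac{8q+3}3\,x+\frac78q(q+1)-\frac9{50}.
\]
If $q=0$, then $D=(x-\frac35)(\frac{13}6x+\frac3{10})>0$. If $q\ge1$, minimizing over all real $x$ gives
\[
D\ge\frac78q(q+1)-\frac{(8q+3)^2}{78}-\frac9{50}
=\frac{17q^2+81q-36}{312}-\frac9{50}\ge\frac{62}{312}-\frac9{50},
\]
which is positive.\qed
\end{proof}

\begin{theorem}\label{thm:const}
For any number of machines, the pure price of anarchy of $Q||\sum C_j$ under SPT is at most $7/4$.
\end{theorem}

\begin{proof}
We define the deviations by filling the machines with a fluid. Raise a level $h$, starting from $\min_i\frac3{5s_i}$. Machine $i$ stays empty while $s_ih<3/5$. When $s_ih=3/5$, the level pauses while the content of machine $i$ grows from $0$ to $3/5$; machines of equal speed do this one after another. From then on, machine $i$ holds the amount $s_ih$.

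Let $X_i(v)$ and $h(v)$ denote the content of machine $i$ and the level at the moment when the total amount of fluid is $v\ge0$. These functions are continuous, piecewise linear and non-decreasing, and $\sum_iX_i(v)=v$. By construction,
\begin{equation}\label{eq:fill}
h(v)\le\frac{\pi(X_i(v))}{s_i}\quad\text{for all } i\in M,\quad\text{with equality if } X_i(v)>0.
\end{equation}
In particular, $X_i(v)/s_i\le h(v)$ for all $i$. Condition (\ref{eq:fill}) describes a Wardrop equilibrium, and we use its classical potential $\sum_i\Pi(X_i(v))/s_i$ \cite{BMW}. The potential vanishes at $v=0$. By (\ref{eq:fill}), its derivative is $h(v)\sum_iX_i'(v)=h(v)$ outside finitely many points. As $h$ is non-decreasing, every integer $r\ge1$ satisfies
\begin{equation}\label{eq:pot}
\sum_{v=0}^{r-1}h(v)\le\int_0^rh(v)\,dv=\sum_{i\in M}\frac{\Pi(X_i(r))}{s_i}.
\end{equation}

Job $n$ follows the first unit of fluid, job $n-1$ the second, and so on. That is, we put
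\[
x_{ij}=X_i(n-j+1)-X_i(n-j).
\]
Then $x_{ij}\ge0$, $\sum_ix_{ij}=1$ and $\sum_{j>k}x_{ij}=X_i(n-k)$. Let $\tau$ be a Nash equilibrium. Multiplying (\ref{eq:nash}) by $x_{ij}$ and summing over $i$ and $j$ yields
\begin{equation}\label{eq:dev2}
SC(\tau)\le\sum_{k\in J}p_k\left(\sum_{i\in M}\frac{x_{ik}}{s_i}+\frac{X_{\tau_k}(n-k)}{s_{\tau_k}}\right)
\le\sum_{k\in J}p_k\left(\sum_{i\in M}\frac{x_{ik}}{s_i}+h(n-k)\right).
\end{equation}

Fix $t\in J$, let $r=n-t+1$, and abbreviate $X_i=X_i(r)$ and $n_i=n_i(t)$. In $\tau^*$, the jobs $t,\ldots,n$ occupy the last $n_i$ positions of each machine $i$, so $W_t=\sum_i\frac{n_i(n_i+1)}{2s_i}$. By (\ref{eq:pot}) and Lemma~\ref{lem:num},
\begin{align*}
\sum_{k=t}^n\left(\sum_{i\in M}\frac{x_{ik}}{s_i}+h(n-k)\right)
&\le\sum_{i\in M}\frac{X_i+\Pi(X_i)}{s_i}\\
&\le\frac74W_t+\frac83\sum_{i\in M}\frac{\pi(X_i)}{s_i}\,(X_i-n_i).
\end{align*}
By (\ref{eq:fill}), the $i$-th term of the last sum is at most $h(r)(X_i-n_i)$: equality holds if $X_i>0$, and otherwise $X_i-n_i\le0$. Since $\sum_iX_i=r=\sum_in_i$, that sum is at most zero. Lemma~\ref{lem:abel} now bounds the right-hand side of (\ref{eq:dev2}) by $\frac74\,SC(\tau^*)$.\qed
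\end{proof}

\section{Conclusion and Open Questions}

One deviation per job and a summation by parts suffice to bound the pure price of anarchy of $Q||\sum C_j$ under SPT by $2-\frac1m$. Random deviations give $7/4$, which is the better bound for $m\ge5$. In both proofs the deviations do not depend on $\tau$, and the equilibrium condition enters only in the first inequality of (\ref{eq:dev}) or (\ref{eq:dev2}). Taking expectations, as is usual for smoothness arguments \cite{Rough}, therefore extends both bounds to mixed and coarse correlated equilibria.

We do not claim that either bound is tight. The worst case over all $m$ lies between the lower bound $e/(e-1)\approx1.58$ of \cite{HU} and $7/4$. It would be interesting to know whether better deviations alone can close this gap, or whether one has to use more of the structure of pure equilibria.

\begin{thebibliography}{99}

\bibitem{BMW} Beckmann, M., McGuire, C.B., Winsten, C.B.: Studies in the Economics of Transportation. Yale University Press (1956)

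\bibitem{BRS} Berger, A., Rouhani, A., Schr\"oder, M.: An improved bound for the price of anarchy for related machine scheduling. Discrete Optimization \textbf{58}, 100911 (2025). arXiv:2401.05740

\bibitem{Brok} Brokkelkamp, R.: How Close Does It Get? From Near-Optimal Network Algorithms to Suboptimal Equilibrium Outcomes. Ph.D. thesis, University of Amsterdam (2022)

\bibitem{CKN} Christodoulou, G., Koutsoupias, E., Nanavati, A.: Coordination mechanisms. Theoretical Computer Science \textbf{410} (2009)

\bibitem{Cole} Cole, R., Correa, J.R., Gkatzelis, V., Mirrokni, V., Olver, N.: Decentralized utilitarian mechanisms for scheduling games. Games and Economic Behavior \textbf{92}, 306--326 (2015)

\bibitem{CQ} Correa, J.R., Queyranne, M.: Efficiency of equilibria in restricted uniform machine scheduling with total weighted completion time as social cost. Naval Research Logistics \textbf{59} (2012)

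\bibitem{HU} Hoeksma, R., Uetz, M.: The price of anarchy for utilitarian scheduling games on related machines. Discrete Optimization \textbf{31}, 29--39 (2019)

\bibitem{HS} Horowitz, E., Sahni, S.: Exact and approximate algorithms for scheduling nonidentical processors. Journal of the ACM \textbf{23}, 317--327 (1976)

\bibitem{ILMS} Immorlica, N., Li, L., Mirrokni, V.S., Schulz, A.S.: Coordination mechanisms for selfish scheduling. Theoretical Computer Science \textbf{410} (2009)

\bibitem{Kash} Kashaev, D.: Selfish, local and online scheduling via vector fitting. arXiv:2505.10082 (2025)

\bibitem{KP} Koutsoupias, E., Papadimitriou, C.: Worst-case equilibria. Computer Science Review \textbf{3}, 65--69 (2009)

\bibitem{LLP} Lee, K., Leung, J.Y.T., Pinedo, M.L.: Coordination mechanisms for parallel machine scheduling. European Journal of Operational Research \textbf{220} (2012)

\bibitem{RS} Rahn, M., Sch\"afer, G.: Bounding the inefficiency of altruism through social contribution games. In: WINE (2013). arXiv:1308.2497

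\bibitem{Rough} Roughgarden, T.: Intrinsic robustness of the price of anarchy. Journal of the ACM \textbf{62} (2015)

\bibitem{ST} Syrgkanis, V., Tardos, \'E.: Composable and efficient mechanisms. In: STOC (2013)

\bibitem{Zhang} Zhang, L.: The price of anarchy in scheduling games under mixed SPT--LPT coordination mechanisms: Exact and speed-dependent bounds. arXiv:2612.13182 (2026)

\bibitem{ZZDB} Zhang, L., Zhang, Y., Du, D., Bai, Q.: Improved price of anarchy for machine scheduling games with coordination mechanisms. Optimization Letters \textbf{13} (2019)

\end{thebibliography}
\end{document}
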